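# Iteration Complexity of the Approximate Bregman Proximal Gradient Algorithm for Entropic and $\ell_p$ Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the iteration complexity of the approximate Bregman proximal gradient algorithm (ABPG) of Takahashi and Takeda on relatively smooth problems without a nonsmooth term. ABPG replaces the Bregman distance by its quadratic approximation, and we show that the cost of this replacement depends on the kernel. For convex objectives and the Boltzmann–Shannon or Burg entropy, ABPG has an $O(1/N)$ bound like the exact Bregman algorithm, provided that its stepsize is at most $1/L$ and its line search starts from $1/10$. For the $\ell_p$ kernel with $1<p<2$, the dimension-free worst-case exponent drops from $1$ to $p-1$. We prove the bound $O(N^{-(p-1)})$ for convex objectives with a bounded level set, up to a power of $\log\log(1/\delta)$, where $\delta$ bounds the moduli of the coordinates of the iterates from below. For all parameters of ABPG and all large $N$, we construct a convex instance of dimension $O(N\log N)$, with $\delta=N^{-3}$, whose error after $N$ iterations is $\Omega(N^{-(p-1)})$. Under the same condition on the coordinates, we also obtain rates for nonconvex and relatively strongly convex objectives.

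**Keywords:** Bregman proximal gradient algorithms, natural gradient descent, relative smoothness, iteration complexity, lower bound

**MSC Classification:** 90C25, 90C60, 65K05

## 1 Introduction

Many objective functions in machine learning and signal processing contain a Kullback–Leibler divergence or a power of an $\ell_p$ norm, so that their gradients are not Lipschitz continuous. We consider the problem
$$
\min_{x\in\operatorname{cl}X}\ f(x),\tag{1.1}
$$
where $X$ is $\mathbb R^n$ or the positive orthant $\mathbb R^n_{++}$, and $f$ is $L$-smooth relative to a convex kernel $\phi$ (see Definition 1).

The standard method for (1.1) is the Bregman proximal gradient algorithm (BPG),
$$
x^{k+1}=\operatorname*{argmin}_{x\in\operatorname{cl}X}\Big\{\langle\nabla f(x^k),x\rangle+\frac1\lambda D_\phi(x,x^k)\Big\},
$$
where $D_\phi$ is the Bregman distance. For convex $f$ and $\lambda=1/L$, it satisfies
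$$
f(x^N)-f(u)\le\frac{LD_\phi(u,x^0)}{N}\qquad\text{for all }u\in X\tag{1.2}
$$
[4, 14]. This bound has the same form for every kernel and every dimension.

The subproblem of BPG may be hard to solve. Takahashi and Takeda [15] therefore replaced $D_\phi(x,x^k)$ by $\frac12\langle\nabla^2\phi(x^k)(x-x^k),x-x^k\rangle$ and added a line search. The result is the approximate Bregman proximal gradient algorithm (ABPG). They proved convergence for strongly convex kernels that are $\mathcal C^2$ on $\mathbb R^n$, and left the iteration complexity open. Fujiki et al. [10] extended the convergence theory to a variant with a nonsmooth term, assuming that accumulation points lie in the open set on which $\phi$ is $\mathcal C^2$. The rates in both papers depend on a Kurdyka–Łojasiewicz exponent. They do not cover the singularities of the $\ell_p$ kernel with $p<2$ or of the entropy, which appear in the experiments of [15].

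The ABPG direction is the natural gradient [3] of the metric $\nabla^2\phi$. ABPG and BPG discretize the same flow [11], and this flow satisfies the analogue of (1.2) [2]. For related interior methods, Tseng et al. [17] and Bomze et al. [6] obtained rates for quadratic objectives. To our knowledge, it was not known whether the discrete natural gradient step retains (1.2) under relative smoothness alone.

We answer this question for the entropic and $\ell_p$ kernels of [15]. Table 1 summarizes the results.**Table 1.** Objective errors after $N$ iterations. The constants do not depend explicitly on $n$. In the last two rows, the level set is bounded, $|x_i^k|\ge\delta$ for all $i$ and $k$, and $K=O(1+\log\log(1/\delta))$.

| Kernel | Objective | BPG | ABPG |
|---|---|---|---|
| Shannon, Burg | convex, $D_\phi(x^*,x^0)<\infty$ | $O(1/N)$ | $O(1/N)$ if $\lambda\le1/L$ and the line search starts from $1/10$ (Theorem 5) |
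| $\ell_p$, $1<p<2$ | convex | $O(1/N)$ | $O((K^3/N)^{p-1})$ and $\Omega(N^{-(p-1)})$ (Theorems 10 and 12) |
| $\ell_p$, $1<p<2$ | $f-\mu\phi$ convex | $O(e^{-\mu N/L})$ | $O(e^{-c\mu^{1/(p-1)}N/K^3})$ (Theorem 10) |

The upper and lower bounds in the second row agree up to a power of $\log\log N$. For $p=1.1$, the value used in [15], the worst case of ABPG thus needs about $\epsilon^{-10}$ iterations to reach accuracy $\epsilon$, whereas BPG needs $O(\epsilon^{-1})$. The lower bound holds however small the fixed stepsize $\lambda$ is.

The two behaviors have the same source. Compared with a Bregman step, a quadratic step is biased toward the set where $\nabla^2\phi$ blows up. For the entropy, this bias is the second-order term in the regret bound of the Prod algorithm [7]. We show that relative smoothness *at the comparison point* absorbs it, in the spirit of the Bregman cocoercivity inequality of [9]. For the $\ell_p$ kernel, the bias can cancel a persistent gradient for polynomially many iterations.

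As in [16], our lower bound prescribes a trajectory and then interpolates it by a convex function. Smoothing a maximum of affine functions is a standard device for lower bounds [12]; see also [1, 13] for the relatively smooth setting. Those bounds apply to BPG as well, so they cannot separate it from ABPG.

Section 2 recalls the definitions and the algorithm. Section 3 treats entropic kernels. Sections 4 and 5 prove the upper and lower bounds for the $\ell_p$ kernel. Section 6 applies the results to problems from [15].

**Notation.** We write $f^*=\inf_Xf$, $\Delta_k=f(x^k)-f^*$, and $g^k=\nabla f(x^k)$. A minimizer is denoted by $x^*$. For $p>1$, we set $q=p/(p-1)$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Preliminaries

### 2.1 Bregman Distances and the Smooth Adaptable Property

All our kernels have the form $\phi(x)=\sum_ih(x_i)$. For a differentiable function $\psi$, convex or not, let $D_\psi(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle$. Expanding the definition gives the three-point identity
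$$
D_\psi(u,x)=D_\psi(u,y)+D_\psi(y,x)+\langle\nabla\psi(y)-\nabla\psi(x),u-y\rangle.\tag{2.1}
$$

**Definition 1** ($L$-smooth adaptable property [5]). Let $f$ and $\phi$ be $\mathcal C^1$ on $X$. We call $(f,\phi)$ *$L$-smad* if both $L\phi-f$ and $L\phi+f$ are convex on $X$.

The gradient inequality for these two convex functions gives the following lemma.

**Lemma 2** (Extended descent lemma [5]). *If $(f,\phi)$ is $L$-smad, then $|D_f(u,x)|\le LD_\phi(u,x)$ for all $u,x\in X$.*

### 2.2 Approximate Bregman Proximal Gradient Algorithm

We write $\|d\|_x^2=\langle\nabla^2\phi(x)d,d\rangle$. We treat the first trial step $\bar t$ as a parameter. The algorithm of [15] has $\bar t=1$.

> **Algorithm 1** (ABPG).
>
> **Input:** $x^0\in X$, $\lambda>0$, $\alpha,\eta\in(0,1)$, and $\bar t\in(0,1]$.
>
> **For** $k=0,1,2,\dots$:
> 1. Let $d^k$ minimize $\langle g^k,d\rangle+\frac1{2\lambda}\|d\|_{x^k}^2$ subject to $x^k+d\in\operatorname{cl}X$.
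> 2. Let $t_k$ be the largest $t\in\{\bar t,\eta\bar t,\eta^2\bar t,\dots\}$ such that
> $$f(x^k+td^k)\le f(x^k)+\alpha t\langle g^k,d^k\rangle.\tag{2.2}$$
> 3. Set $x^{k+1}=x^k+t_kd^k$.

The optimality condition of Step 1 gives $\|d^k\|_{x^k}^2\le-\lambda\langle g^k,d^k\rangle$. Suppose that $(f,\phi)$ is $L$-smad and that $D_\phi(x^k+td^k,x^k)\le Bt^2\|d^k\|^2_{x^k}$ for all $t\in(0,\bar t]$. By Lemma 2, the test (2.2) then holds whenever $Bt\lambda L\le1-\alpha$. Therefore,
$$
t_k\ge\min\Big\{\bar t,\frac{\eta(1-\alpha)}{B\lambda L}\Big\},\qquad\text{and}\qquad t_k=\bar t\ \text{ if }\ B\bar t\lambda L\le1-\alpha.\tag{2.3}
$$

## 3 Convergence Analysis: Entropic Kernels

In this section, $X=\mathbb R^n_{++}$, and we make the following assumption.

**Assumption 3.** The function $h$ is $\mathcal C^2$ on $(0,\infty)$, $h''$ is positive and nonincreasing, and $s^2h''(s)$ is nondecreasing.

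For $M>0$, define
$$
\chi(M)=\sup_{0<s\le s'\le M}\frac{s'h''(s')}{s\,h''(s)}\in[1,\infty].
$$
The kernels with $h''(s)=s^{p-2}$ and $0\le p\le1$ satisfy Assumption 3 and have $\chi\equiv1$. They include the Burg entropy $-\log s$ and the Boltzmann–Shannon entropy $s\log s$. The kernel $s\log s+s^2/2$ of [15] has $\chi(M)=1+M$. For $h''(s)=s^{p-2}$ with $1<p<2$, we have $\chi\equiv\infty$.

The next lemma bounds the error of a quadratic step by an expression located at the comparison point $u$.

**Lemma 4.** *Suppose that Assumption 3 holds. Let $x,u>0$, $z\ge-1/10$, and $\Lambda>0$ with $\Lambda\chi(u)\le1/10$. Set*
$$
x^+=(1+z)x,\qquad\gamma=-xh''(x)z,\qquad e=h'(x^+)-h'(x)+\gamma.
$$
*Then there exists $w\in(-u,u)$ such that*
$$
e\,(x^+-u)\le\gamma w-\Lambda\big(h(u+w)+h(u-w)-2h(u)\big).
$$

*Proof.* Let $P=xh''(x)$. By Assumption 3, the ratio $h''((1+s)x)/h''(x)$ lies between $1$ and $(1+s)^{-2}$. Integrating from $s=0$ to $s=z$, we obtain
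$$
-\frac{Pz^2}{1+z}\le e\le0.
$$
If $u\le x^+$, we take $w=0$. Otherwise, let $r=u-x^+$, $\theta=2z/(1+2z)\in[-1/4,1)$, and $w=-\theta r$. Then
$$
\gamma w-e\,(x^+-u)\ge Prz^2\Big(\frac2{1+2z}-\frac1{1+z}\Big)=Pr\theta^2\,\frac{1+2z}{4(1+z)}\ge\frac29Pr\theta^2.\tag{3.1}
$$

Every $s\in[u-|w|,u]$ satisfies $s\ge x^+$. We compare $s$ with $x$ if $z\ge0$, and with $x^+$ if $z<0$. In the latter case, $x^+h''(x^+)\le P/(1+z)$. In both cases, $sh''(s)\le\frac{10}9\chi(u)P$. We also have $(s-u+|w|)/s\le|w|/u$. Since $h''$ is nonincreasing,
$$
h(u+w)+h(u-w)-2h(u)\le2\int_{u-|w|}^u(s-u+|w|)h''(s)\,ds\le\frac{20}9\chi(u)P\frac{w^2}u\le\frac{20}9\chi(u)Pr\theta^2.
$$
Multiplying by $\Lambda$ and using (3.1) proves the lemma. ∎

**Theorem 5** (Complexity for entropic kernels). *Suppose that Assumption 3 holds, $f$ is convex, $f^*>-\infty$, and $(f,\phi)$ is $L$-smad. Run ABPG with $\bar t=1/10$, and let $t_{\min}=\min\{1/10,\eta(1-\alpha)\}$. Then, for every $u\in\mathbb R^n_{++}$ with $\lambda L\chi(\|u\|_\infty)\le1$ and every $N\ge1$,*
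$$
f(x^N)-f^*\le2\big(f(u)-f^*\big)+\frac1{t_{\min}N}\Big(\frac{D_\phi(u,x^0)}\lambda+\frac{\Delta_0}\alpha\Big).
$$

*Proof.* Fix an iteration, omit the index $k$, and let $\tau=t\lambda$. Step 1 gives
$$
d_i=-\frac{\lambda\hat g_i}{h''(x_i)},\qquad\text{where}\quad\hat g_i=\min\Big\{g_i,\frac{x_ih''(x_i)}\lambda\Big\}.
$$
Since $d_i\ge-x_i$, every trial point is at least $0.9x$ coordinatewise. Along a trial step, $h''$ therefore grows by at most the factor $0.9^{-2}<2$. Hence (2.3) applies with $B=1$. Because $\lambda L\le1$, it gives $t\ge t_{\min}$.

Apply Lemma 4 to each coordinate with $z=td_i/x_i$ and $\Lambda=\tau L$. Then $\gamma=\tau\hat g_i$. We obtain a vector $w$ with $u\pm w\in X$. With $Q=\phi(u+w)+\phi(u-w)-2\phi(u)$, summing over the coordinates and using (2.1) gives
$$
\begin{aligned}
\tau\langle\hat g,x^+-u-w\rangle+\tau LQ&\le\langle\nabla\phi(x)-\nabla\phi(x^+),x^+-u\rangle\\
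&=D_\phi(u,x)-D_\phi(u,x^+)-D_\phi(x^+,x).
\end{aligned}\tag{3.2}
$$

The convexity of $L\phi-f$ implies $f(u+w)+f(u-w)-2f(u)\le LQ$, and $f(u-w)\ge f^*$. Together with Lemma 2 and the convexity of $f$, this yields
$$
\begin{aligned}
f(x^+)&\le f(u+w)+\langle g,x^+-u-w\rangle+LD_\phi(x^+,x)\\
&\le2f(u)-f^*+LQ+\langle g,x^+-u-w\rangle+LD_\phi(x^+,x).
\end{aligned}\tag{3.3}
$$

It remains to replace $g$ by $\hat g$. If $g_i\ne\hat g_i$, then $0<g_i-\hat g_i\le g_i$ and $x_i^+-u_i-w_i\le x_i=-d_i$. Moreover, $g_id_i\le0$ for every $i$. Thus (2.2) gives
$$
\tau\langle g-\hat g,x^+-u-w\rangle\le-\tau\langle g,d\rangle\le\frac\lambda\alpha\big(f(x)-f(x^+)\big).\tag{3.4}
$$
Combining (3.2)–(3.4) with $\tau L\le1$, we have
$$
\tau\big(f(x^+)-2f(u)+f^*\big)\le D_\phi(u,x)-D_\phi(u,x^+)+\frac\lambda\alpha\big(f(x)-f(x^+)\big).
$$
We sum this inequality over $k<N$. The result follows because $f(x^{k+1})\ge f(x^N)$ and $\sum_{k<N}t_k\lambda\ge t_{\min}\lambda N$. ∎

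**Remark 6.** Let $\chi\equiv1$, and let $x^*\in\mathbb R^n_+$ minimize the lower semicontinuous extension of $f$. Letting $u$ tend to $x^*$ along the segment from $x^0$ gives the first row of Table 1. For $h(s)=s\log s+s^2/2$, the same conclusion holds when $\lambda L(1+\|x^*\|_\infty)<1$.

The convergence theory of [15] allows every $\lambda>0$. For the entropy, some restriction on $\lambda$ is necessary in spite of the line search.

**Example 7.** Let $h(s)=s\log s$, $n=3$, and $\tau=\bar t\lambda>2/L$. For a small $r>0$, set $A=1/(\tau(1-r^2/2))<L/2$ and $b=Ar^2/2$. With $s=x_1+x_2$, define
$$
f(x)=A\frac{(x_1-x_2)^2}s-bs+bx_3+(L-2A)\psi(s),
$$
where $\psi(s)=s\log s-s+1$ for $s\ge1$ and $\psi(s)=0$ otherwise. This function is convex, and it extends to a continuous coercive function on $\mathbb R^3_+$. By the Cauchy–Schwarz inequality, the Hessians of $(x_1-x_2)^2/s$ and $\psi(s)$ are at most $2\nabla^2\phi$ and $\nabla^2\phi$, respectively. Hence $(f,\phi)$ is $L$-smad.

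At a point with $s\le1$ and $x_1-x_2=\pm rs$, we have
$$
f(x)=b(s+x_3),\qquad\nabla f(x)=(\pm2Ar-3b,\ \mp2Ar-3b,\ b).
$$
For small $r$, we have $\|\nabla f(x)\|_\infty<1/\lambda$, so the constraint in Step 1 is inactive. Since $\tau(A-b)=1$, the first trial point is $(1-\tau b)(x_2,x_1,x_3)$. It passes (2.2) if $b^2(s+x_3)\ge\alpha(s/\lambda^2+b^2x_3)$. This holds when $x_3/s$ is large, and the step preserves that ratio. ABPG then converges to the origin, although $f(0)=0>f(1/2,1/2,0)$.

## 4 Convergence Analysis: The $\ell_p$ Kernel

In Sections 4 and 5, $X=\mathbb R^n$ and
$$
\phi(x)=\frac\sigma2\|x\|_2^2+\frac1p\|x\|_p^p,\qquad1<p<2,\quad0\le\sigma\le1.\tag{4.1}
$$
The kernel of [15] has $\sigma=1$. For $s\ne0$, we have $h''(s)=\omega(|s|)$, where $\omega(s)=\sigma+(p-1)s^{p-2}$. The function $\omega$ is decreasing, and $s^{2-p}\omega(s)$ is nondecreasing. In particular, $\omega(s)\le r\,\omega(rs)$ for $r\ge1$.

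### 4.1 Properties of the Kernel

For scalars, let $\Gamma(a,v)=\omega(|a|+|v|)v^2$, with $\Gamma(a,0)=0$. For vectors, let $\Gamma(x,v)=\sum_i\Gamma(x_i,v_i)$. Estimates of the following kind are familiar from the theory of shifted $N$-functions [8].

**Lemma 8.** *Let $B_p=6/(p-1)$. For scalars, and hence for vectors, the following inequalities hold.*

(i) $\frac12\Gamma(a,v)\le D_h(a+v,a)\le B_p\Gamma(a,v)$.

(ii) *$\Gamma(a,\theta v)\le\theta^p\Gamma(a,v)$ for $\theta\in[0,1]$, and $\Gamma(a,v+v')\le4\Gamma(a,v)+4\Gamma(a,v')$.*

(iii) $\Gamma(b,v)\le2\Gamma(a,v)+2\Gamma(a,b-a)$.

(iv) *$\Gamma(a_0,a_j-a_0)\le j\sum_{l<j}\omega(|a_l|)(a_{l+1}-a_l)^2$ if $a_0,\dots,a_{j-1}$ are nonzero.*

*Proof.* (i) We have $D_h(a+v,a)=v^2\int_0^1(1-s)\,\omega(|a+sv|)\,ds$, which gives the lower bound. With $M=|a|+|v|$, the same expression is at most $\Gamma(a,v)\int_0^1(M/|a+sv|)^{2-p}ds$. If $|a|\ge2|v|$, the last integrand is at most $3$. Otherwise $M\le3|v|$, and the integral is at most $3\int_0^1|s+a/v|^{p-2}ds\le B_p$.

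(ii) As functions of $|v|$, the ratio $\Gamma(a,v)/|v|^p$ is nondecreasing and $\Gamma(a,v)/v^2$ is nonincreasing. Both inequalities follow.

(iii) If $|b-a|\le|v|$, then $|a|+|v|\le2(|b|+|v|)$, so $\Gamma(b,v)\le2\Gamma(a,v)$. Otherwise, $\Gamma(b,v)\le\Gamma(b,b-a)\le2\Gamma(a,b-a)$ by the first case.

(iv) Let $r=|a_j-a_0|>0$, and let $j'$ be the first index with $|a_{j'}-a_0|\ge r$. Then $r^2\le j\sum_{l<j'}(a_{l+1}-a_l)^2$, and $\omega(|a_0|+r)\le\omega(|a_l|)$ for $l<j'$. ∎

By (i), we may use (2.3) with $B=B_p$. Hence $\tau_k=t_k\lambda$ lies in $[\tau,\lambda]$, where $\tau>0$ depends only on $p$, $L$, and the parameters of ABPG. With $E_k=\sum_i(g_i^k)^2/\omega(|x_i^k|)$, we have
$$
x_i^{k+1}=x_i^k-\frac{\tau_kg_i^k}{\omega(|x_i^k|)},\qquad\|x^{k+1}-x^k\|_{x^k}^2\le\lambda^2E_k,\qquad f(x^k)-f(x^{k+1})\ge\alpha\tau E_k.\tag{4.2}
$$

### 4.2 Rates of Convergence

One iteration may make almost no progress, because coordinates near zero barely move. However, such a coordinate leaves zero quickly if its partial derivative stays large. The derivatives can change only if the iterates move, and moving decreases $f$. The following proposition makes this argument precise. For $\delta\in(0,1/e]$, define
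$$
K=1+\Big\lceil\frac{\log\log(1/\delta)}{\log(1/(2-p))}\Big\rceil.\tag{4.3}
$$

**Proposition 9** (Descent over $K$ iterations). *Let $(f,\phi)$ be $L$-smad with $\phi$ as in (4.1). Suppose that $|x_i^j|\ge\delta$ for all $i$ and $k\le j<k+K$. Then every $v$ with $\|v\|_\infty\le1$ satisfies*
$$
-\langle g^k,v\rangle\le C_0\Gamma(x^k,v)+C_0K^2\big(f(x^k)-f(x^{k+K})\big),
$$
*where $C_0$ depends only on $p$, $L$, and the parameters of ABPG.*

*Proof.* We may take $k=0$. We claim that, for every $i$ with $v_i\ne0$, some $j<K$ satisfies
$$
\text{(a) }\ |x_i^j|\ge|v_i|/e\qquad\text{or}\qquad\text{(b) }\ \tau|g_i^j|\le2\omega(|v_i|)|v_i|.
$$
Suppose not, and let $r_j=|x_i^j|/|v_i|<1/e$. By (4.2),
$$
|x_i^{j+1}-x_i^j|\ge2|v_i|\frac{\omega(|v_i|)}{\omega(|x_i^j|)}\ge2|v_i|r_j^{2-p}.
$$
Thus $r_{j+1}\ge2r_j^{2-p}-r_j\ge r_j^{2-p}$. Since $r_0\ge\delta$, it follows that $r_{K-1}\ge\delta^{(2-p)^{K-1}}\ge1/e$, which is a contradiction.

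Assign each such $i$ to one such $j$. This splits $v=\sum_{j<K}v^j$ into vectors with disjoint supports. In case (a), we have $\omega(|x_i^j|)v_i^2\le4\Gamma(x_i^j,v_i)$, so Young's inequality gives
$$
|g_i^jv_i|\le\frac{(g_i^j)^2}{\omega(|x_i^j|)}+\Gamma(x_i^j,v_i).
$$
If only (b) holds, then $|g_i^jv_i|\le(4/\tau)\Gamma(x_i^j,v_i)$. Consequently,
$$
-\langle g^j,v^j\rangle\le E_j+C\Gamma(x^j,v^j).
$$
Identity (2.1) for $f$ and Lemma 2 give
$$
\langle g^j-g^0,v^j\rangle\le L\big(D_\phi(x^j+v^j,x^0)+D_\phi(x^j+v^j,x^j)+D_\phi(x^j,x^0)\big).
$$
Adding the last two inequalities and using Lemma 8(i)–(iii), we obtain
$$
-\langle g^0,v^j\rangle\le E_j+C\Gamma(x^0,v^j)+C\Gamma(x^0,x^j-x^0).
$$
We sum over $j<K$. Because the supports are disjoint, $\sum_j\Gamma(x^0,v^j)=\Gamma(x^0,v)$. Lemma 8(iv) and (4.2) give $\Gamma(x^0,x^j-x^0)\le K\lambda^2\sum_{l<K}E_l$. The last inequality in (4.2) completes the proof. ∎

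**Theorem 10** (Complexity for the $\ell_p$ kernel). *Let $(f,\phi)$ be $L$-smad with $\phi$ as in (4.1), and let $f^*>-\infty$. Suppose that the iterates of ABPG satisfy $|x_i^k|\ge\delta$ for all $i$ and $k\le N$. Let $K$ be given by (4.3), and let $N\ge K^3$. Then we have the following bounds.*

(i) *Without convexity, $\min_{k<N}\|\nabla f(x^k)\|_q\le C(1+\Delta_0)(K^3/N)^{1/q}$.*

(ii) *If $f$ is convex and its level set $\{f\le f(x^0)\}$ has $\ell_p$ diameter at most $R$, then $\Delta_N\le C(K^3/N)^{p-1}$.*

(iii) *If, in addition, $f-\mu\phi$ is convex for some $\mu\in(0,L]$, then $\Delta_N\le\Delta_0\exp(-c\mu^{1/(p-1)}N/K^3)$.*

*The constants depend only on $p$, $L$, the parameters of ABPG and, in (ii) and (iii), on $R$.*

*Proof.* If $\|v\|_p=r\le1$, then $\Gamma(x,v)\le2r^p$. Maximizing over such $v$ in Proposition 9 gives, for $k\le N-K$,
$$
r\|g^k\|_q\le2C_0r^p+C_0K^2(\Delta_k-\Delta_{k+K}).\tag{4.4}
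$$

(i) Some multiple $k$ of $K$ with $k\le N-K$ satisfies $\Delta_k-\Delta_{k+K}\le2K\Delta_0/N$. We apply (4.4) to this $k$ with $r=(K^3/N)^{1/p}$.

(ii) Convexity gives $\Delta_k\le R\|g^k\|_q$. Lemmas 2 and 8(i) give $\Delta_0\le LB_p(R^2+R^p)$. Take $r=(\Delta_k/C_1)^{1/(p-1)}\le1$, where $C_1=\max\{4C_0R,\ LB_p(R^2+R^p)\}$. Then (4.4) yields
$$
\Delta_{k+K}\le\Delta_k-c\Delta_k^q/K^2.
$$
We may assume $\Delta_N>0$. The convexity of $s\mapsto s^{1-q}$ then gives $\Delta_{k+K}^{1-q}\ge\Delta_k^{1-q}+c/K^2$. Hence $\Delta_N^{1-q}\ge cN/K^3$, which is the claim because $1/(q-1)=p-1$.

(iii) The convexity of $f-\mu\phi$ and Lemma 8(i) give
$$
-\langle g^k,x^*-x^k\rangle\ge\Delta_k+\frac\mu2\Gamma(x^k,x^*-x^k).
$$
Let $\theta=c\mu^{1/(p-1)}$, with $c$ so small that $\theta\le\min\{1,1/R\}$ and $C_0\theta^{p-1}\le\mu/2$. Proposition 9 with $v=\theta(x^*-x^k)$ and Lemma 8(ii) give $\theta\Delta_k\le C_0K^2(\Delta_k-\Delta_{k+K})$. We iterate this inequality $\lfloor N/K\rfloor$ times. ∎

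**Remark 11.** Some dependence on $\delta$ is unavoidable. For bounded gradients, (4.2) gives $|x_i^{k+1}|\le C|x_i^k|^{2-p}$ while $|x_i^k|\le1$. A coordinate of size $\delta$ therefore needs $\Omega(\log\log(1/\delta))$ iterations to reach size $1$.

Random stepsizes reduce the hypothesis to one on $x^0$. Draw $\lambda_k$ independently and uniformly from $[\lambda/2,\lambda]$, and use it in place of $\lambda$. The proofs above remain valid with $\tau/2$ in place of $\tau$. By (2.3), $t_k$ lies in a fixed finite set, say of size $J$. For each value in this set and $\zeta\le1/2$, the event $|x_i^{k+1}|\le\zeta|x_i^k|$ confines $\lambda_k$ to an interval of length at most $4\zeta\lambda$. If $\min_i|x_i^0|\ge\delta_0$ with $\delta_0\in(0,1]$, a union bound shows that Theorem 10 applies with probability at least $1-\epsilon$ and $\delta=\delta_0(\epsilon/(8JnN))^N$. Then $K$ is logarithmic in $N$ and doubly logarithmic in $n/(\epsilon\delta_0)$.

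## 5 Lower Bound for the $\ell_p$ Kernel

We now show that the exponent in Theorem 10(ii) cannot be improved.

**Theorem 12** (Lower bound). *Fix $p$ and $\sigma$ as in (4.1), a constant $L>0$, and any parameters $\lambda,\alpha,\eta,\bar t$ of ABPG. There exist $c,C,N_0>0$, depending only on these numbers, with the following property. For every $N\ge N_0$, there exist $n\le CN\log N$, a convex function $f:\mathbb R^n\to\mathbb R$, and $x^0\in\mathbb R^n$ such that:*

(i) *$(f,\phi)$ is $L$-smad, and $f(x)\le f(x^0)$ implies $\|x\|_p\le1/2$;*

(ii) *the iterates of ABPG satisfy $t_k=\bar t$, $x_i^k\ge N^{-3}$, and $x_i^{k+1}\ge0.9x_i^k$ for all $i$ and $k\le N$;*

(iii) $f(x^N)-f^*\ge cN^{-(p-1)}$.

On this instance, Theorem 10(ii) applies with $R=1$ and $K=O(\log\log N)$. Moreover, $D_\phi(x^*,x^0)\le2$, so the error of BPG is at most $2L/N$ by (1.2). By (ii), the slow convergence involves neither backtracking nor changes of sign. It also occurs for the choice $\bar t=1/10$ of Theorem 5.

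The idea of the construction is as follows. A small coordinate that oscillates between two values has a negative partial derivative on average, but it does not grow. We keep many coordinates in this state and release them one at a time. For the trajectory to come from a convex function, each gradient must predict enough decrease at every later iterate. We arrange this by using one family of coordinates for each time scale.

Throughout the section, we fix
$$
\ell=\tfrac12\min\{\bar t\lambda L,\ (1-\alpha)/B_p\}
$$
and $\zeta\in(0,1/2)$ with $(1+\zeta)^3\,0.9^{2-p}\le1-2\zeta$. We work in rescaled variables with a continuous weight $\varpi$ that satisfies
$$
a^{p-2}\le\varpi(a)\le(1+\zeta)a^{p-2}\qquad(a>0).\tag{5.1}
$$
All constants are independent of $N$ and of the choice of $\varpi$.

### 5.1 Profiles and Interpolation

A profile describes the history of one coordinate.

**Definition 13.** A *profile* consists of a positive sequence $(a_s)_{s\in\mathbb Z}$, a finite interval $I$ of integers, and a number $G>0$. We require that the *forces* $b_s=\varpi(a_s)(a_{s+1}-a_s)$ vanish outside $I$ and satisfy $|b_s|\le G/2$. We set
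$$
\rho=\Big(\frac{3G}\ell\Big)^{1/(p-1)},\qquad z_s=\frac{b_s}G,\qquad y_s=\frac{a_s+\rho z_s}{1-z_s/2},\qquad\beta_s=b_s\Big(1-\frac{z_s}4\Big),
$$
and
$$
\kappa(T)=\sum_s\beta_s(y_{s+T}-y_s)\qquad(T\in\mathbb Z).
$$
The *length* of the profile is $|I|$, and its *height* is $M=\sup_s\max\{a_s,|y_s|\}$.

Given finitely many profiles, we introduce one coordinate $i$ for each profile and each integer $r$ such that $\{r,\dots,r+2N\}$ meets its interval $I$. We set
$$
(\tilde x_i^k,b_i^k,y_i^k,\beta_i^k)=(a_{r+k},b_{r+k},y_{r+k},\beta_{r+k}),
$$
and we write $G_i,\rho_i,M_i$ for the constants of that profile. A profile contributes $2N+|I|$ coordinates. For $0\le j,k\le2N$, we have
$$
\langle\beta^k,y^j-y^k\rangle=\sum_{\text{profiles}}\kappa(j-k).\tag{5.2}
$$

**Lemma 14** (Interpolation). *Suppose that $\sum_{\text{profiles}}\kappa(T)\ge\nu T$ for some $\nu>0$ and all integers $|T|\le2N$. Then there exists a convex $\mathcal C^1$ function $\tilde f$ such that:*

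(i) *$\frac{2\ell}{p(p-1)}\|\cdot\|_p^p-\tilde f$ is convex;*

(ii) *$\nabla\tilde f(\tilde x^k)=-b^k$ for $0\le k\le2N$;*

(iii) *$\min\tilde f=0$ and $\tilde f(\tilde x^N)\ge\nu N$;*

(iv) *$\tilde f(x)\le\tilde f(\tilde x^0)$ implies $\|x\|_p^p\le C\sum_iM_i^p$.*

*Proof.* Let $F_k=\nu(2N-k)$ and
$$
F(y)=\max\Big\{0,\ \max_{0\le k\le2N}\big(F_k-\langle\beta^k,y-y^k\rangle\big)\Big\}.
$$
The hypothesis and (5.2) show that $F(y^k)=F_k$.

For scalars $y\ge-\rho_i$ and $x$, define $w_i(y)=\rho_i+y/2$ and
$$
\Pi_i(y,x)=G_i\max_{|z|\le1}\Big\{z(y-x)-\frac{z^2}2w_i(y)\Big\}.
$$
As a maximum of affine functions, $\Pi_i$ is jointly convex. It is nonnegative and vanishes when $x=y$. For fixed $y$, it is a Huber function of $x$, with second derivative $G_i/w_i(y)$ where $|x-y|<w_i(y)$ and zero where $|x-y|>w_i(y)$. In the first region, both $|x|$ and $\rho_i$ are at most $3w_i(y)$. Hence
$$
\frac{G_i}{w_i(y)}\le\frac{3G_i}{\rho_i^{p-1}|x|^{2-p}}=\ell|x|^{p-2}.
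$$
Thus $\frac\ell{p(p-1)}|x|^p-\Pi_i(y,x)$ is convex in $x$. Let
$$
f_0(x)=\inf_{y:\ y_i\ge-\rho_i}\Big\{F(y)+\sum_i\Pi_i(y_i,x_i)\Big\}.
$$
This function is finite, nonnegative, and convex. The function $\frac\ell{p(p-1)}\|x\|_p^p-f_0(x)$ is a supremum of convex functions, so it is convex as well. The sum of these two convex functions is differentiable, which forces $f_0$ to be $\mathcal C^1$.

Since $|z_s|\le1/2$, we have $y_i^k>-\rho_i$. The definition of $y_s$ says that $y_s-a_s=z_s(\rho+y_s/2)$. The maximum defining $\Pi_i(y_i^k,\tilde x_i^k)$ is therefore attained at $z=b_i^k/G_i$. The corresponding affine minorant has gradient $(\beta_i^k,-b_i^k)$. Adding these minorants to the $k$th affine minorant of $F$ cancels the dependence on $y$:
$$
F(y)+\sum_i\Pi_i(y_i,x_i)\ge F_k+\sum_i\Pi_i(y_i^k,\tilde x_i^k)-\langle b^k,x-\tilde x^k\rangle.
$$
Equality holds at $(y^k,\tilde x^k)$. Hence $\nabla f_0(\tilde x^k)=-b^k$ and $f_0(\tilde x^k)\ge F_k$. We also have $f_0(y^{2N})=0$.

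Finally, let $\psi_i$ be the $\mathcal C^1$ function that vanishes on $[-M_i,M_i]$ and has second derivative $\ell|x|^{p-2}$ outside this interval. Set $\tilde f(x)=f_0(x)+\sum_i\psi_i(x_i)$. Statements (i)–(iii) follow.

For $|x|\ge2M_i$, we have $\psi_i(x)\ge\ell|x|^p/8$. Therefore,
$$
\|x\|_p^p\le2^p\sum_iM_i^p+\frac8\ell\tilde f(x).
$$
Since $y^{2N}$ minimizes $\tilde f$, Lemma 2 and Lemma 8(i) with $\sigma=0$ give $\tilde f(\tilde x^0)\le C\|\tilde x^0-y^{2N}\|_p^p\le C\sum_iM_i^p$. This proves (iv). ∎

### 5.2 Two Families of Profiles

For a sequence $y$, let $V(y)=\sum_s|y_{s+1}-y_s|$. The triangle inequality gives
$$
\sum_s|y_{s+T}-y_s|\le|T|\,V(y).\tag{5.3}
$$

The first profile satisfies the inequality in Lemma 14, with slack, for all $T\le W$. It is essential that the constant $S$ below does not depend on $W$.

**Lemma 15.** *There exists $S\ge1$ with the following property. For every integer $W\ge1$, there exist a nondecreasing profile and $\nu\in[1,S]$ such that*
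$$
\kappa(T)\ge\nu T+|T|\quad(T\le W),\qquad\kappa(T)\ge-ST\quad(T>W).
$$
*Its height is at most $S$, its length is at most $W+2S^2$, and $\inf_sa_s\ge c_W$ for a constant $c_W>0$.*

*Proof.* Take $G=8$, which fixes $\rho$. Let $S\ge\max\{2\rho,8^{1/(p-1)}\}$ be chosen below, and set $b(a)=\min\{1,2-2a/S\}$. Starting from $a_0=1$, solve
$$
a_{s+1}=a_s+b(a_s)/\varpi(a_s)
$$
backward to $s=-W$, and forward to the first index $m$ with $b(a_m)\le1/S$. Extend the sequence by constants on both sides, so that $I=[-W,m)$.

The backward steps exist by the intermediate value theorem. They satisfy $a_{s+1}\le2a_s^{2-p}$, which gives $c_W$. A forward step has size at most $2S^{1-p}(S-a_s)\le(S-a_s)/4$ and at least $1/(2S)$. Hence $a_s<S$ and $m\le2S^2$. The numbers $\beta_s$ lie in $[0,1]$ and are nonincreasing for $s\ge-W$.

Define $Y(a)=(a+\rho b(a)/8)/(1-b(a)/16)$ on $(0,S]$. Then $Y(S)=S$ and, for $a\ne S/2$,
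$$
Y'(a)\ge1-\frac{\rho+a/2}{4S}\Big(\frac{16}{15}\Big)^2>\frac12.
$$
In particular, the height is at most $S$. The number $Y_1=Y(1)$ does not depend on $S$ or $W$.

The sequence $\hat y_s=Y(a_s)$ is nondecreasing and equals $y_s$ on $I$. To the left of $I$, the difference $y_s-\hat y_s$ is a constant of modulus at most $Y_1$. To the right of $I$, it is a constant of modulus at most $1$, because $b(a_m)\le1/S$. Let $\hat\kappa$ be defined like $\kappa$, with $\hat y$ in place of $y$. By (5.3),
$$
|\kappa(T)-\hat\kappa(T)|\le(Y_1+1)|T|.\tag{5.4}
$$

The increments $d_s=\hat y_{s+1}-\hat y_s$ are nonnegative and vanish outside $I$. Put
$$
Q(T)=\hat\kappa(T+1)-\hat\kappa(T)=\sum_s\beta_{s-T}d_s\in[0,S].
$$
The monotonicity of $\beta_s$ and the bound $\sum_{s<0}d_s\le Y_1$ give
$$
Q(T)\le Q(-1)\quad(T\le-1),\qquad Q(T)\ge\sum_{s\ge0}\beta_sd_s\ge Q(0)-Y_1\quad(0\le T\le W).\tag{5.5}
$$

We next estimate $J=Q(0)-Q(-1)=\sum_{s\in I}(\beta_s-\beta_{s+1})d_s$, whose terms are nonnegative. Let $s_1$ be the last index with $a_s\le S/2$, and let $s_2$ be the first index with $a_s>3S/4$. For $s_1\le s<s_2$, we have $a_s\ge S/4$ and $b_s\ge1/2$, and thus $d_s\ge(S/4)^{2-p}/8$. Since $\beta_{s_1}-\beta_{s_2}\ge31/32-1/2>1/4$, it follows that $J\ge(S/4)^{2-p}/32$.

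Choose $S$ so large that this bound gives $J/2\ge2Y_1+2$, and set $\nu=(Q(0)+Q(-1))/2\in[J/2,S]$. Summing (5.5) and using (5.4), we obtain, for $T\le W$,
$$
\kappa(T)\ge\nu T+(J/2-2Y_1-1)|T|\ge\nu T+|T|.
$$
For $T>W$, we have $\hat\kappa(T)\ge0$, so $\kappa(T)\ge-(Y_1+1)T\ge-ST$. ∎

The second profile oscillates for $W$ iterations and then grows for $m$ iterations. It contributes to the inequality in Lemma 14 when $2m\le T\le W$ and costs little for other $T$.

**Lemma 16.** *For every $A>0$, there exist $\varepsilon_0\in(0,1]$ and $C_A>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $W\ge2$ be even, and let $m$ be an integer with $W^{p-1}\le\varepsilon^pm$. Then there exists a profile of length $W+m$ such that*
$$
\kappa(T)\ge AT\,\mathbf 1[2m\le T\le W]-C_A\varepsilon|T|\qquad(T\in\mathbb Z).
$$
*Moreover, $M^p\le C_Am$, $a_s\ge m^{-1/(p-1)}$, and $a_{s+1}\ge0.9a_s$ for all $s$.*

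*Proof.* Let $v>0$ be chosen below. The constants in this proof do not depend on $v$. For $s\le0$, let $a_s=0.9v$ if $s$ is odd and $s>-W$, and let $a_s=v$ otherwise. The force of an upward step is $\gamma=\varpi(0.9v)\,v/10\asymp v^{p-1}$. Define
$$
a_{s+1}=a_s+\varepsilon\gamma/\varpi(a_s)\quad(0\le s<m),\qquad a_s=a_m\quad(s\ge m).
$$

For $0\le s<m$, we have $a_{s+1}/a_s-1\asymp\varepsilon\gamma a_s^{1-p}\le C$. Hence $a_{s+1}^{p-1}-a_s^{p-1}\asymp\varepsilon\gamma$. The hypothesis says that $(\varepsilon m)^{1/(p-1)}\ge W/\varepsilon\ge1$. Therefore,
$$
a_m\asymp v(\varepsilon m)^{1/(p-1)},\qquad Wv\le C\varepsilon a_m.\tag{5.6}
$$

By (5.1), the force of a downward step has modulus at most $(1+\zeta)0.9^{2-p}\gamma\le\gamma$. We take $G=\gamma/\zeta$, so that $|z_s|\le\zeta$ and $\rho\asymp v$. For $-W\le s<0$, we then have
$$
\beta_s\ge(1-\zeta)\gamma\quad(s\text{ odd}),\qquad\beta_s\ge-(1+\zeta)^20.9^{2-p}\gamma\quad(s\text{ even}).\tag{5.7}
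$$
For $s<0$, we have $|y_s|\le Cv$. For $s\ge0$, we have $a_s\le y_s\le(1+C\varepsilon)a_s$. We choose $\varepsilon_0$ so that the last bound is at most $(1+\zeta)a_s$.

We first treat the terms of $\kappa(T)$ with $0\le s<m$. On this range, $y_s$ is increasing and $0\le\beta_s\le\varepsilon\gamma$. Thus $V(y)\le C(Wv+a_m)\le Ca_m$. By (5.3), these terms contribute at least $-C\varepsilon\gamma a_m|T|$.

We next treat the terms with $-W\le s<0$. Let $\bar y_s=y_s$ for $s\ge0$, and let $\bar y_s=0$ for $s<0$. Replacing $y$ by $\bar y$ changes their sum by at most $CW\gamma v\le C\varepsilon\gamma a_m$. For every $r$, we have $0\le\bar y_{r-1}\le(1+\zeta)\bar y_r$. Hence (5.7) and the choice of $\zeta$ give, for odd $s\in(-W,0)$,
$$
\beta_{s-1}\bar y_{s-1+T}+\beta_s\bar y_{s+T}\ge\zeta\gamma\,\bar y_{s+T}\ge0.
$$
If $2m\le T\le W$, then at least $T/4$ of these odd indices satisfy $s+T\ge m$, and thus $\bar y_{s+T}=a_m$. Since $\kappa(0)=0$, we conclude that, for every $T$,
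$$
\kappa(T)\ge\gamma a_m\Big(\frac\zeta4T\,\mathbf 1[2m\le T\le W]-C\varepsilon|T|\Big).
$$

Finally, set $v=C'(\varepsilon m)^{-1/(p(p-1))}$. By (5.6), $\gamma a_m\asymp(C')^p$. We choose $C'\ge2$, depending on $A$, so that $\zeta\gamma a_m/4\ge A$. Then $M^p\le Ca_m^p\le C\varepsilon m\gamma a_m\le C_Am$ and $a_s\ge0.9v\ge m^{-1/(p-1)}$. ∎

### 5.3 Proof of Theorem 12

*Choice of the profiles.* Take $S$ from Lemma 15, and take $\varepsilon_0$ and $C_A$ from Lemma 16 with $A=2S+1$. Let
$$
\varepsilon_*=\min\Big\{\varepsilon_0,\frac1{2C_A}\Big\},\qquad\varepsilon_l=\big(4\cdot2^{-(2-p)l}\big)^{1/p}\quad(l\ge1).
$$
Choose $l_0$ with $\sum_{l\ge l_0}\varepsilon_l\le\varepsilon_*$. Let $l_*$ be the least integer with $2^{l_*}\ge\varepsilon_*^{-p}(2N)^{p-1}$. Then $2^{l_*}\le CN^{p-1}$, and $l_*>l_0$ for large $N$. We use the following profiles:

- the profile of Lemma 15 with $W=2^{l_0+1}$, together with its number $\nu$;
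- for each $l_0\le l<l_*$, the profile of Lemma 16 with $(\varepsilon,m,W)=(\varepsilon_l,2^l,2^{l+2})$;
- the profile of Lemma 16 with $(\varepsilon,m,W)=(\varepsilon_*,2^{l_*},2N)$.

Each triple satisfies $W^{p-1}\le\varepsilon^pm$. The error terms $C_A\varepsilon|T|$ add up to at most $|T|$. For $T\le2^{l_0+1}$, Lemma 15 therefore gives $\sum\kappa(T)\ge\nu T$. Every $T$ with $2^{l_0+1}<T\le2N$ lies in one of the intervals $[2m,W]$. For such $T$,
$$
\sum_{\text{profiles}}\kappa(T)\ge-ST+(2S+1)T-T=ST\ge\nu T.
$$
Thus Lemma 14 applies.

There are $O(\log N)$ profiles, and each contributes $O(N)$ coordinates. Hence $n\le CN\log N$ and
$$
\sum_iM_i^p\le CN\Big(S^p+C_A\sum_{l_0\le l\le l_*}2^l\Big)\le CN^p.
$$
By Lemma 14(iv), the level set $\{\tilde f\le\tilde f(\tilde x^0)\}$ lies in the ball $\|x\|_p\le C_*N/2$, where $C_*$ is independent of $N$ and $\varpi$. Lemmas 15 and 16 also give
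$$
c/N\le\tilde x_i^k\le CN^{1/q},\qquad\tilde x_i^{k+1}\ge0.9\,\tilde x_i^k.\tag{5.8}
$$

*Rescaling.* Let $\xi=1/(C_*N)$, and carry out the construction with the weight
$$
\varpi(a)=a^{p-2}\min\Big\{1+\zeta,\ 1+\frac{\sigma(\xi a)^{2-p}}{p-1}\Big\},
$$
which satisfies (5.1). Define
$$
f(x)=\frac{p-1}{\bar t\lambda}\,\xi^p\tilde f(x/\xi),\qquad x^k=\xi\tilde x^k.
$$
By Lemma 14(i), the pair $(f,\phi)$ is $L'$-smad with $L'=2\ell/(\bar t\lambda)\le L$. Together with the choice of $\xi$, this proves (i).

By (5.8), $x_i^k\le CN^{-1/p}$. For large $N$, we therefore have $\omega(x_i^k)=(p-1)\xi^{p-2}\varpi(\tilde x_i^k)$. Lemma 14(ii) now gives
$$
-\bar t\lambda\frac{\partial_if(x^k)}{\omega(x_i^k)}=\frac{\xi b_i^k}{\varpi(\tilde x_i^k)}=x_i^{k+1}-x_i^k.
$$
So $x^{k+1}$ is the first trial point of ABPG at $x^k$. It is accepted by (2.3), because $B_p\bar t\lambda L'=2B_p\ell\le1-\alpha$. Thus $x^0,\dots,x^{2N}$ are the iterates of ABPG, and (5.8) gives (ii) for large $N$.

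Finally, Lemma 14(iii) and $\nu\ge1$ yield
$$
f(x^N)-f^*\ge\frac{p-1}{\bar t\lambda}\,\xi^pN=cN^{-(p-1)}.
$$
This proves (iii). ∎

## 6 Applications

### 6.1 The $\ell_p$ Regularized Least Squares Problem

Let $f(x)=\frac12\|Ax-b\|_2^2+\frac\theta p\|x\|_p^p$ with $\theta>0$, and let $\phi$ be (4.1) with $\sigma=1$. The pair is $L$-smad with $L=\lambda_{\max}(A^{\mathsf T}A)+\theta$ [15]. The level set has $\ell_p$ diameter at most $2(pf(x^0)/\theta)^{1/p}$.

If $A$ has full column rank, then $f-\mu\phi$ is convex for $\mu=\min\{\lambda_{\min}(A^{\mathsf T}A),\theta\}$. Theorem 10(iii) then bounds the number of iterations for relative accuracy $\epsilon\le1/2$ by $O(K^3\mu^{-1/(p-1)}\log(1/\epsilon))$, as long as the coordinates have modulus at least $\delta$. The dimension enters only through $L$, $\mu$, the diameter, and $\delta$. This is consistent with the nearly constant iteration counts reported in [15].

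### 6.2 The Nonnegative Linear System

Let $f(x)=D_{\mathrm{KL}}(Ax,b)+\theta\|x\|_1$ on $\mathbb R^n_+$, where $b>0$, $\theta\ge0$, and $A$ is nonnegative with unit column sums. The $\ell_1$ term is linear on the orthant. Hence $f$ and the Boltzmann–Shannon entropy form a $1$-smad pair [4].

With $\lambda=1$ and $\bar t=1/10$, Theorem 5 and Remark 6 give the rate $O(1/N)$, also when the solution lies on the boundary. The quadratic term that [15] adds to this kernel is not needed for the bound.

## 7 Conclusion

We have determined how the quadratic approximation of the Bregman distance affects the dimension-free convex rate for two families of kernels. With a suitably limited step, the entropic kernels keep the rate $O(1/N)$. For the $\ell_p$ kernel, the worst-case rate is $N^{-(p-1)}$ up to a power of $\log\log N$, among runs whose coordinates stay at least inverse-polynomially far from zero. Natural gradient descent can thus be polynomially slower than mirror descent on the same convex, relatively smooth problem, although both discretize the same flow.

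Our upper bounds concern separable kernels and do not include a general nonsmooth term. The lower bound uses a dimension that grows with $N$ and an objective built for the given parameters. The sharp rate in a fixed dimension remains open, as does the sharp dependence on $\mu$ in Theorem 10(iii).
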